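# Convergence of Randomized Reparameterization Algorithms on Attractive Binary Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree-based reparameterization (TRP) seeks a fixed point of belief propagation (BP) by repeatedly refactorizing a distribution along spanning trees. We study its convergence on attractive binary pairwise models, allowing any connected graph, couplings of any strength, fields of either sign, and any initial messages. First, if the spanning trees and step sizes are drawn independently from distributions of full support, then TRP converges to a fixed point with probability one. We obtain no rate for this result. Second, unrelaxed TRP can oscillate forever under a cyclic ordering of trees, and for exponentially many iterations under uniformly random trees. Third, undamped BP that updates one independently and uniformly chosen message at a time reaches an $\epsilon$-consistent reparameterization in an expected number of steps polynomial in the graph size, the message range, and $1/\epsilon$. This last result follows from a variance inequality for bounded order-preserving maps. The same inequality shows that random asynchronous iteration of any monotone Boolean network on $d$ variables reaches a fixed point in $O(d^3)$ expected steps, which is optimal.**

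***Index Terms*—Asynchronous iteration, attractive models, belief propagation, Bethe free energy, monotone dynamical systems, reparameterization, spanning trees.**

## I. Introduction

Belief propagation [2] is a standard method for approximating marginals on graphs with cycles, and its fixed points are the stationary points of the Bethe free energy [3]. Wainwright, Jaakkola, and Willsky [1] interpreted it as a sequence of reparameterizations and introduced TRP, in which each update is exact on a spanning tree. In their experiments on attractive grids with fields of mixed sign, TRP converged in all 500 trials, and synchronous BP in 457. Their framework permits random orderings of the trees and relaxed steps. It leaves open when such choices guarantee convergence, and how they affect its speed.

Most convergence guarantees for BP apply where the fixed point is unique. They cover a single cycle [4] and sufficiently weak interactions [5]–[7], and contraction arguments extend to asynchronous schedules [8]. For attractive models with fields of one sign, Dembo and Montanari [9] and Koehler [10] treat strong interactions, starting from suitably aligned messages. Other work obtains convergence by changing the algorithm or the free energy [11]–[13].

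Finding *some* fixed point of an attractive model is easy, because BP decreases monotonically when started from the largest messages. The difficulty concerns other starting points, such as a warm start, or uniform messages when the fields have mixed signs. Some messages then rise while others fall, and the Bethe free energy is not a Lyapunov function. This paper treats that situation. We prove that randomized relaxed TRP converges on every attractive binary pairwise model from every starting point (Theorem 1). We also show that the form of randomization matters. Without relaxation, random spanning trees can need exponential time (Theorem 2), whereas random single messages always need only polynomial time (Theorem 3 and Corollary 1).

The proof of Theorem 1 draws on Hirsch's theory of cooperative differential equations [14], which gives convergence to equilibria from almost every initial condition. Benaïm [15] treats related stochastic algorithms with vanishing steps and nondegenerate noise. Here the steps do not vanish, and the noise disappears at every fixed point. The new ingredient is that two exchanges of tree edges isolate a single directed message.

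The closest results to Theorem 3 that we know concern monotone Boolean networks. A short sequence of updates leading to a fixed point always exists [16], one deterministic sequence of cubic length works for all such networks [17], and random updates have been analyzed for elementary cellular automata [18]. We know of no earlier polynomial bound for random updates of general monotone maps. The last step of our argument resembles the O'Donnell–Servedio bound on the influences of a monotone function [19].

Section II gives background. Section III proves almost sure convergence, and Section IV treats rates. Section V extends the rate bound beyond BP, and Section VI concludes.

## II. Background

### A. Attractive Models and Messages

Let $G=(V,E)$ be a finite, connected, simple graph, and let $\Gamma(s)$ be the set of neighbors of $s$. An *attractive model* is a distribution

$$p(x)\propto\exp\Big\{\sum_{s\in V}h_sx_s+\sum_{\{s,t\}\in E}J_{st}x_sx_t\Big\},\qquad x\in\{-1,1\}^V,$$

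with real fields $h_s$ and couplings $J_{st}>0$. Our algorithms commute with relabeling the states of a variable, so the results also cover repulsive models on bipartite graphs.

Write the message from $s$ to $t$ as $\exp(\nu_{st}x_t)$. The BP map is

$$F_{st}(\nu)=\operatorname{artanh}\Big[\tanh J_{st}\,\tanh\Big(h_s+\sum_{u\in\Gamma(s)\setminus t}\nu_{us}\Big)\Big].\tag{1}$$

Every $\nu$ specifies a reparameterization of $p$, with node and edge terms

$$H_sx_s,\qquad J_{st}x_sx_t-\nu_{ts}x_s-\nu_{st}x_t,\qquad\text{where } H_s=h_s+\sum_{u\in\Gamma(s)}\nu_{us}.\tag{2}$$

The *residual* $r(\nu)=F(\nu)-\nu$ measures inconsistency. The log-odds of $x_t$ under the edge pseudomarginal on $\{s,t\}$ and under the node pseudomarginal differ by $2r_{st}$.

Each coordinate of (1) has the form

$$F_{st}(\nu)=g_{st}\Big(\sum_{u\in\Gamma(s)\setminus t}\nu_{us}\Big),\qquad 0<g_{st}'<1.\tag{3}$$

We call any smooth map of this form an *attractive system*. The BP map is also analytic and satisfies $|F_{st}|\le J_{st}$. Vector inequalities are coordinatewise, and $a\ll b$ means strict inequality in every coordinate.

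### B. Tree-Based Updates

For a forest $\mathcal T$, let $Q_{\mathcal T}(\nu)$ be the unique vector that agrees with $\nu$ off $\mathcal T$ and has zero residual on $\mathcal T$. It is computed by finitely many message updates. It is therefore a nondecreasing function, and it depends only on the messages off $\mathcal T$.

Since (2) is affine in $\nu$, the relaxed TRP iteration [1, eq. (20)] is

$$\nu^{n+1}=(1-\lambda^n)\nu^n+\lambda^nQ_{\mathcal T^n}(\nu^n),\tag{4}$$

where $\mathcal T^n$ is a spanning tree. The iteration is *unrelaxed* if $\lambda^n=1$. The standard initialization is $\nu^0=0$.

Let $\mathcal B$ be the forest of bridges of $G$. Every spanning tree contains $\mathcal B$, so the bridge messages never influence the other messages in (4). We write $\bar\nu=Q_{\mathcal B}(\nu)$.

### C. The Reduced Map

Let $z$ denote the messages off $\mathcal T$, and let $\nu_{\mathcal T}(z)$ be their extension with zero residual on $\mathcal T$. Define $\Phi_{\mathcal T}(z)$ as the part of $F(\nu_{\mathcal T}(z))$ off $\mathcal T$. This map is nondecreasing, and its fixed points correspond to those of $F$.

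The $(i,j)$ entry of the Jacobian $D\Phi_{\mathcal T}$ is a product of slopes along the nonbacktracking walk from $j$ to $i$ through $\mathcal T$. It is zero if there is no such walk. For a spanning tree in a graph with cycles, we obtain the following properties.

**(P1)** Coordinate $i$ of $\Phi_{\mathcal T}$ does not depend on the reverse of message $i$, and its derivative in $z_i$ lies in $(0,1)$.

**(P2)** Each nonbridge message in $\nu_{\mathcal T}(z)$ is strictly increasing in some coordinate of $z$, since its edge lies on a fundamental cycle.

**(P3)** If $|E|>|V|$, then $D\Phi_{\mathcal T}$ is irreducible. Indeed, the 2-core of $G$ is then not a cycle, so nonbacktracking walks connect all its directed edges [22].

**(P4)** At a fixed point $\nu$, let $\rho(\nu)$ be the spectral radius of $DF(\nu)$. The spectral radius of $D\Phi_{\mathcal T}$ is below, equal to, or above one exactly when $\rho(\nu)$ is.

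To verify (P4), form $A(u)$ from $D\Phi_{\mathcal T}$ by multiplying every slope by $u$. The tree block of $DF$ is nilpotent, so $\det(I-uDF)=\det(I-A(u))$. The least positive root is $1/\rho(\nu)$. It is also the point at which the strictly increasing spectral radius of $A(u)$ reaches one.

A fixed point with $\rho<1$ is a local minimum of the Bethe free energy [20], [21].

## III. Almost Sure Convergence of TRP

*Theorem 1—Convergence:* Consider any attractive model. In (4), let the trees be independent and identically distributed (i.i.d.), with every spanning tree having positive probability. Let the steps be i.i.d. and independent of the trees, with support $[0,1]$. For every $\nu^0$, the following statements hold with probability one.

a) The sequence $\nu^n$ converges to a BP fixed point $\nu^*$.

b) Either $\rho(\nu^*)\le1$, or the nonbridge messages equal those of $\nu^*$ after finitely many iterations.

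The exception in b) is necessary, since the algorithm may start at an unstable fixed point. For the proof, we identify an open set from which convergence is certain, and then show that the iterates can enter it.

### A. Trapping Regions

Almost surely, every edge $e$ satisfies

$$\sum_{n:\,e\in\mathcal T^n}\lambda^n=\infty.\tag{5}$$

*Lemma 1:* Suppose that $a\le F(a)$, that $b\ge F(b)$, and that $a\le\nu^0\le b$ on nonbridge edges. Under (5),

$$\lim_kF^k(a)\le\liminf_n\nu^n\le\limsup_n\nu^n\le\lim_kF^k(b).$$

*Proof:* Updating one message of $a$ cannot lower it, and preserves the inequality $a\le F(a)$. Hence $Q_{\mathcal T}(a)\ge a$, and $Q_{\mathcal T}(a)_i\ge F_i(a)$ for messages $i$ on $\mathcal T$. By induction, $\nu^n\ge a$ on nonbridge edges.

Suppose now only that $\liminf\nu^n\ge a$ on these edges. Then $\liminf Q_{\mathcal T}(\nu^n)_i\ge F_i(a)$ for each spanning tree containing $i$. By (4) and (5), $\liminf\nu^n\ge F(a)$ on all edges. Repeat the argument with $F(a),F^2(a),\ldots$ in place of $a$. The upper bound is symmetric. □

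If $|E|\le|V|$, then $G$ has at most one cycle. In this case there is a unique fixed point, with $\rho<1$: this is immediate for a tree, and follows from (P1) and (P4) for one cycle. Lemma 1, applied to a large box, proves the theorem. For the rest of this section, assume $|E|>|V|$.

Call a vector *one-signed* if all its coordinates are strictly positive or all are strictly negative. Define $\mathcal O$ as the set of $\nu$ for which there are a spanning tree $\mathcal T$ and a point $z$ such that

- $\Phi_{\mathcal T}(z)-z$ is one-signed, and
- every nonbridge message of $\nu$ lies strictly between those of $\nu_{\mathcal T}(z)$ and $\nu_{\mathcal T}(\Phi_{\mathcal T}(z))$.

The set $\mathcal O$ is open.

*Lemma 2:* Under (5), a sequence (4) that enters $\mathcal O$ converges to a fixed point with $\rho\le1$.

*Proof:* By symmetry, suppose that $\Phi_{\mathcal T}(z)\gg z$. The iterates $\Phi_{\mathcal T}^k(z)$ increase strictly to the least fixed point $q\ge z$. Put $a=\nu_{\mathcal T}(z)$ and $b=\nu_{\mathcal T}(q)$. Then $a\le F(a)$, and $b$ is the only fixed point between $a$ and $b$. Lemma 1 gives convergence to $b$.

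Let $\pi\gg0$ be a left Perron vector of $D\Phi_{\mathcal T}(q)$. If $\rho(b)>1$, the positive numbers $\pi\cdot(q-\Phi_{\mathcal T}^k(z))$ would eventually increase. This is impossible, because they tend to zero. □

*Lemma 3:* There are finitely many BP fixed points with $\rho\le1$.

*Proof:* See Appendix A. □

### B. What Tree Updates Can Reach

Let $\mathcal R(y)$ be the closure of the set obtained from $y$ by finitely many updates (4), with arbitrary spanning trees and steps in $[0,1]$. By continuity, these updates map $\mathcal R(y)$ into itself. Put

$$\mathcal Z_{\mathcal T}(y)=\{z:\nu_{\mathcal T}(z)\in\mathcal R(y)\}.$$

*Proposition 1:* The following statements hold for every attractive system.

a) For each spanning tree, $\mathcal Z_{\mathcal T}(y)$ is forward invariant under

$$\dot z=\Phi_{\mathcal T}(z)-z.\tag{6}$$

b) If $\bar y$ is not a fixed point, then some $\mathcal Z_{\mathcal T}(y)$ contains a nondegenerate segment parallel to a coordinate axis.

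*Proof:* We begin with an observation about exchanges. Suppose that $\nu$ has zero residual on $\mathcal T$, and let $\mathcal T'=\mathcal T+e-f$ be another spanning tree. By induction from the leaves, $Q_{\mathcal T'}$ leaves unchanged every message of $\nu$ that points toward $e$ in $\mathcal T'$. It therefore replaces the two messages on $e$ by their values in $F(\nu)$.

a) Apply this exchange to $\nu_{\mathcal T}(z)$ with step $\lambda$, and then apply $Q_{\mathcal T}$. The two coordinates of $z$ on $e$ move by $\lambda$ times their residuals, and the others do not move. Cycling through all $e\notin\mathcal T$ with small steps gives an Euler approximation of (6). Since $\Phi_{\mathcal T}$ is Lipschitz and $\mathcal Z_{\mathcal T}(y)$ is closed, invariance follows.

b) We first find a spanning tree for which $Q_{\mathcal T}(y)$ is not fixed. Suppose that $q=Q_{\mathcal T}(y)$ is fixed. Since $\bar y\ne q$, some message $i$ on a nonbridge edge $f\in\mathcal T$ has $y_i\ne q_i$. Choose a spanning tree $\mathcal T_1=\mathcal T+e-f$. Off $\mathcal T_1$, the vectors $y$ and $q$ differ only on $f$. By (P1),

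$$|F_i(Q_{\mathcal T_1}(y))-q_i|<|y_i-q_i|,$$

so $Q_{\mathcal T_1}(y)$ is not fixed.

Thus $\mathcal R(y)$ contains a vector $\nu$ with zero residual on some spanning tree $\mathcal T$, and with $r_{st}(\nu)\ne0$ on some edge $e=\{s,t\}\notin\mathcal T$. The path from $t$ to $s$ in $\mathcal T$ has at least two edges. Let $f=\{t,u\}$ be its first edge and $f'$ its last, and set

$$\mathcal T'=\mathcal T+e-f',\qquad\mathcal T''=\mathcal T+e-f.$$

By the observation, $Q_{\mathcal T'}$ changes $\nu_{st}$, and hence $\nu_{tu}$, but it does not change $\nu_{ut}$. Every edge off $\mathcal T''$ other than $f$ is also off $\mathcal T'$. So as $\lambda$ varies, the part of $(1-\lambda)\nu+\lambda Q_{\mathcal T'}(\nu)$ off $\mathcal T''$ moves in exactly one coordinate. Applying $Q_{\mathcal T''}$ places this segment in $\mathcal Z_{\mathcal T''}(y)$. □

### C. Completion of the Proof

Let $\eta(\nu)$ be the probability that the randomized iteration started at $\nu$ ever enters $\mathcal O$. Bridge messages play no role, so $\eta(\nu)=\eta(\bar\nu)$.

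*Proposition 2:* Suppose that the vectors $y_k=\bar y_k$ are not fixed points, that $y_k\to y$, and that $\eta(y_k)\to0$. Then $y$ is a fixed point with $\rho(y)=1$.

*Proof:* See Appendix B. □

*Proof of Theorem 1:* If the sequence enters $\mathcal O$, apply Lemma 2. If some $\bar\nu^n$ is a fixed point, the nonbridge messages never change again, and the bridge messages converge by (5).

Suppose that neither event occurs. Lévy's zero–one law gives $\eta(\bar\nu^n)\to0$ almost surely. The sequence $\bar\nu^n$ is bounded, and by Proposition 2 its limit points are fixed points with $\rho=1$. Every update preserves a fixed point, so $\bar\nu^{n+1}-\bar\nu^n\to0$. There are finitely many possible limit points by Lemma 3, and hence $\bar\nu^n$ converges to one of them. The bridge messages again converge by (5). □

## IV. Rates of Convergence

### A. Slow Convergence of Unrelaxed TRP

Let $G_k$ consist of two nodes $a,b$ joined by $k$ internally disjoint paths of three edges each. Give every edge the coupling $J$. Set $h_a=h$ and $h_b=-h$, and set all other fields to zero.

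*Theorem 2—Oscillation:* There is a constant $c>0$ with the following property. For every $J>0$ there is an $h$ such that, for all large $k$, unrelaxed TRP on $G_k$ from the standard initialization behaves as follows.

a) With independent uniform spanning trees, with probability at least $1-e^{-ck}$, the field $H_a$ alternates in sign and has magnitude at least one throughout the first $e^{ck}$ iterations.

b) If $81$ divides $k$, there is a cyclic ordering of spanning trees, covering every edge, under which this alternation lasts forever.

*Proof:* See Appendix C. □

A tree update changes $H_a$ by at most $\|r\|_1$, since each residual reaches $a$ along at most one path, with slopes below one. Thus $\|r\|_1\ge2$ for as long as the alternation continues.

### B. A Variance Inequality for Monotone Maps

Let $\mathcal X$ be a product of $d$ bounded subsets of $\mathbb R$, and let $\Phi:\mathcal X\to\mathcal X$ be nondecreasing. No continuity is assumed. Let $U_iz$ be obtained from $z$ by replacing $z_i$ with $\Phi_i(z)$.

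Give each coordinate an independent Poisson clock of rate one, and apply $U_i$ whenever clock $i$ rings. Call the resulting process $Z(t)$. Its successive updates use independent uniform coordinates, and there are $d$ updates per unit time on average.

*Theorem 3—Residual Bound:* For every initial point, every $i$, and every $t>0$,

$$\mathbb E\,\big|\Phi_i(Z(t))-Z_i(t)\big|\le\sqrt{\frac{d\,\operatorname{Var}Z_i(t)}{t}}.\tag{7}$$

The proof shows that a persistent residual makes the final state sensitive to updates at every earlier time, which a bounded variance does not allow. Split each update into an upward and a downward part:

$$U_i^+z=\max(z,U_iz),\qquad U_i^-z=\min(z,U_iz).$$

*Lemma 4:* For all $i$, $j$, and $z$, we have $U_j^-U_i^+z\ge U_i^+U_j^-z$.

*Proof:* For $i\ne j$, the inequalities in coordinates $i$ and $j$ read

$$\max\{z_i,\Phi_i(z)\}\ge\max\{z_i,\Phi_i(U_j^-z)\},$$

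$$\min\{z_j,\Phi_j(U_i^+z)\}\ge\min\{z_j,\Phi_j(z)\}.$$

Both follow from monotonicity, and the other coordinates agree.

For $i=j$, suppose that $\Phi_i(z)\ge z_i$. Then $\Phi_i(U_iz)\ge\Phi_i(z)$, so $U_i^-$ fixes both $z$ and $U_iz$. Both sides therefore equal $U_iz$. The other case is symmetric. □

*Proof of Theorem 3:* On bounded functions of the countably many reachable states, define

$$L^\pm\psi=\sum_j(\psi\circ U_j^\pm-\psi).$$

One of $U_j^+z$ and $U_j^-z$ equals $U_jz$, and the other equals $z$. Hence the process has generator $L=L^++L^-$. Each $U_j$ is nondecreasing, so the semigroup $P_t=e^{tL}$ preserves nondecreasing functions.

Put $D=L^+-L^-$. For nondecreasing $\psi$,

$$D\psi=\sum_j|\psi\circ U_j-\psi|.\tag{8}$$

Moreover, $DL-LD=2(L^+L^--L^-L^+)$, so Lemma 4 gives

$$(DL-LD)\psi(z)=2\sum_{i,j}\big[\psi(U_j^-U_i^+z)-\psi(U_i^+U_j^-z)\big]\ge0.\tag{9}$$

Fix a bounded nondecreasing $\varphi$, and let $\psi_s=P_{t-s}\varphi$. By (9),

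$$\frac{d}{ds}P_sD\psi_s=P_s(LD-DL)\psi_s\le0.$$

Consequently,

$$\mathbb E\,D\varphi(Z(t))\le\mathbb E\,D\psi_s(Z(s)),\qquad0\le s\le t.\tag{10}$$

Differentiating $P_s(\psi_s^2)$ and integrating over $s$ gives

$$\operatorname{Var}\varphi(Z(t))=\int_0^t\mathbb E\sum_j\big[\psi_s(U_jZ(s))-\psi_s(Z(s))\big]^2\,ds.\tag{11}$$

Let $\alpha(s)$ be the expected number of indices $j$ with $U_jZ(s)\ne Z(s)$. Only these indices contribute to (8). Integrate (10) over $[t_0,t]$, and apply the Cauchy–Schwarz inequality and (11). This yields

$$(t-t_0)\,\mathbb E\,D\varphi(Z(t))\le\Big(\operatorname{Var}\varphi(Z(t))\int_{t_0}^t\alpha(s)\,ds\Big)^{1/2}.\tag{12}$$

To obtain (7), take $t_0=0$ and $\varphi(z)=z_i$, and use $\alpha\le d$. □

### C. Application to Reparameterization

Fix a forest $\mathcal T$ and apply $Q_{\mathcal T}$. At each subsequent step, choose independently and uniformly one of the $d=2|E\setminus\mathcal T|$ directed messages off $\mathcal T$, update it by (1), and apply $Q_{\mathcal T}$ again. For the empty forest, this is undamped BP with random updates. For a spanning tree, it maintains exact consistency on that tree, and $d$ is twice the cycle rank.

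*Corollary 1:* Consider any attractive model, forest, and initialization. Let $R$ bound the couplings and the magnitudes of the initial messages. With the clocks of Section IV-B, every message satisfies

$$\mathbb E|r_i|\le R\sqrt{d/t}$$

at time $t$. The expected number of steps until $\|r\|_1\le\epsilon$ is at most $8R^2d^4/\epsilon^2$.

*Proof:* Apply Theorem 3 to $\Phi_{\mathcal T}$ on $[-R,R]^d$. At time $t_1=4R^2d^3/\epsilon^2$ we have $\mathbb E\|r\|_1\le\epsilon/2$, so $\|r\|_1\le\epsilon$ with probability at least $1/2$. This holds from every point of the box. The expected hitting time is therefore at most $2t_1$, and steps occur at rate $d$. □

On the models of Theorem 2, this algorithm is exponentially faster than unrelaxed TRP with uniform spanning trees.

## V. Extensions

Theorem 3 uses only monotonicity and boundedness. It therefore applies to max-product on attractive models. It also applies to BP with binary variables and positive log-supermodular factors of any order, whose message map is nondecreasing by the FKG inequality [23]. On a finite state space, (12) gives exact termination.

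*Theorem 4—Finite State Spaces:* Let $\Phi$ be a nondecreasing map of $\{0,\ldots,m\}^d$ into itself. From any initial point, independent uniform coordinate updates reach a fixed point in at most $3m^2d^3$ expected steps. For $m=1$, the order $d^3$ is optimal.

*Proof:* In (12), take $t_0=t/2$ and $\varphi(z)=\sum_iz_i$. Nonzero residuals have magnitude at least one, and the standard deviation of $\varphi$ is at most $md/2$. Thus

$$t\,\alpha(t)\le md\Big(\int_{t/2}^t\alpha(s)\,ds\Big)^{1/2}.$$

Let $K$ be the supremum of $t\alpha(t)$ over a bounded interval $[0,\tau]$. Then $K\le md\sqrt{K\log2}$, so $K\le m^2d^2\log2$.

The probability of not being at a fixed point at time $t$ is at most $\alpha(t)$. It is therefore at most $1/2$ at $t=2m^2d^2\log2$. Restarting as in Corollary 1 bounds the expected number of steps by $4m^2d^3\log2<3m^2d^3$.

For optimality, use the cyclic shift $\Phi_i(z)=z_{i-1}$, analyzed in [18], and start from an arc of $\lfloor d/2\rfloor$ ones. The length of the arc is a symmetric random walk that moves with probability $2/d$ per step. It reaches $0$ or $d$ after $(d/2)\lfloor d^2/4\rfloor$ steps on average. □

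Theorem 4 covers attractive BP with messages rounded to a finite grid. It also covers finite supermodular games with totally ordered strategy sets, where the greatest best response is nondecreasing [24]. If a uniformly chosen player adopts this response at each step, play reaches a pure Nash equilibrium in expected time polynomial in the numbers of players and strategies.

## VI. Discussion

On attractive binary pairwise models, randomization is enough to make reparameterization converge, whatever the couplings, fields, and initialization. Random trees with random steps give almost sure convergence. Random single messages give approximate consistency in polynomial time. Theorem 2 shows that the speed advantage of spanning trees observed in [1] can be reversed by an exponential factor.

These results do not assert that the limit is a global minimum of the Bethe free energy, and they do not cover frustrated models. Two questions remain for attractive models. One is whether Theorem 1 holds with a polynomial rate for uniformly distributed trees and steps. The other is whether unrelaxed TRP with uniform spanning trees always converges eventually.

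## Appendix A
## Proof of Lemma 3

Fix a spanning tree and write $\Phi=\Phi_{\mathcal T}$. The fixed points with $\rho\le1$ form a compact set, so it suffices to show that each is isolated. For $\rho<1$, this follows from (P4) and the inverse function theorem.

Let $q$ be a fixed point with $\rho=1$. By (P3), the kernel of $I-D\Phi(q)$ is spanned by a positive vector. All but one of the fixed-point equations therefore define an analytic curve through $q$ with positive tangent, and this curve contains all nearby fixed points. The remaining equation is analytic along the curve. If $q$ is not isolated, that equation vanishes identically near $q$.

In that case, the tangent at each nearby point of the curve is a positive eigenvector with eigenvalue one. These points are thus also nonisolated fixed points with $\rho=1$, and some have a larger coordinate sum than $q$. But the set of all such fixed points is compact, so if it were nonempty the coordinate sum would attain a maximum on it. Hence the set is empty. □

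## Appendix B
## Proof of Proposition 2

We use the following remark. Suppose that some $z\in\mathcal Z_{\mathcal T}(y)$ has $\Phi_{\mathcal T}(z)-z$ one-signed. Following (6) for a short time gives a point strictly between $z$ and $\Phi_{\mathcal T}(z)$. By (P2), the set $\mathcal R(y)$ meets $\mathcal O$.

Some finite sequence of updates therefore takes $y$ into $\mathcal O$. This persists under small changes of the initial point and the steps. By the full-support assumptions, $\eta$ is bounded away from zero near $y$.

### A. The Limit Is a Fixed Point

Suppose that $y=\bar y$ is not fixed. Take the tree and segment of Proposition 1b), and write $\Phi=\Phi_{\mathcal T}$. Parameterize the segment linearly and increasingly by $\beta\in[0,1]$. Let $z(t,\beta)$ be the corresponding solutions of (6). They remain in a compact subset of $\mathcal Z_{\mathcal T}(y)$.

Both $v=\partial_tz$ and $w=\partial_\beta z$ solve

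$$\dot u=\big(D\Phi(z(t,\beta))-I\big)u.\tag{13}$$

By (P3) and compactness, there is a $\kappa>0$ such that every unit-time propagator $M$ of (13) has entries in $[\kappa,1/\kappa]$. In particular, $w\gg0$ for $t\ge1$. At positive integer times, its coordinates are within a factor $\kappa^{-2}$ of each other.

Over a unit interval, the vector of ratios $v_j/w_j$ is multiplied by the stochastic matrix with entries $M_{ij}w_j/(Mw)_i$. These entries are bounded away from zero. At intermediate times the ratios remain convex combinations of their earlier values. Hence there are $C,\gamma>0$ and numbers $\ell(\beta)$ such that

$$\big|v_j(t,\beta)/w_j(t,\beta)-\ell(\beta)\big|\le Ce^{-\gamma t},\qquad t\ge1.\tag{14}$$

If some $\ell(\beta)$ is nonzero, then $v=\Phi(z)-z$ is eventually one-signed. The remark then contradicts $\eta(y_k)\to0$. It remains to exclude $\ell\equiv0$.

In that case $|v|\le Ce^{-\gamma t}w$. Also,

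$$\int_0^1\|w(t,\beta)\|_1\,d\beta=\|z(t,1)-z(t,0)\|_1\tag{15}$$

is bounded in $t$. So for almost every $\beta$, the integral $\int e^{\gamma t/2}\|v\|_1\,dt$ is finite, and $z(t,\beta)$ converges exponentially to a fixed point $q(\beta)$.

For such a $\beta$, let $\varrho$ and $\pi$ be the Perron eigenvalue and left eigenvector of $D\Phi(q(\beta))$. By (13),

$$\frac{d}{dt}\log(\pi\cdot w)=\varrho-1+O(e^{-\gamma t/2}).$$

Thus $\|w\|_1$ is bounded above and below by positive multiples of $e^{(\varrho-1)t}$. Fatou's lemma and (15) show that $\varrho\le1$ for almost every $\beta$. For these values, integrating the bound on $v$ gives

$$\|z(t,\beta)-q(\beta)\|_1=O\big(e^{(\varrho-1-\gamma)t}\big).\tag{16}$$

By (P4) and Lemma 3, two of these values $\beta<\beta'$ have the same limit $q$. The difference $z(t,\beta')-z(t,\beta)$ is nonnegative and nonzero. It solves a linear equation whose coefficient matrix tends exponentially to $D\Phi(q)-I$. The calculation used for $w$ bounds its norm below by a positive multiple of $e^{(\varrho-1)t}$. This contradicts (16).

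### B. Its Spectral Radius Is One

Now suppose that $y$ is fixed and $\rho(y)\ne1$. Put $\sigma_k=\|r(y_k)\|_1$, so that $\sigma_k>0$ and $\sigma_k\to0$. Along a subsequence, the rescaled systems

$$F^{(k)}(\xi)=\frac{F(y_k+\sigma_k\xi)-y_k}{\sigma_k}$$

converge locally uniformly to $F^\infty(\xi)=r^\infty+DF(y)\xi$. This is an attractive system. The vector $r^\infty$ is nonzero and vanishes on bridges, so Proposition 1 applies to $F^\infty$ at $\xi=0$.

Take the resulting tree and segment, with the segment parallel to axis $i$. Let $A$ be the constant Jacobian of the reduced map, with Perron eigenvalue $\varrho$ and left eigenvector $\pi$. By (P4), $\varrho\ne1$. If $v$ denotes the reduced residual, then $\pi\cdot v$ has slope $(\varrho-1)\pi_i\ne0$ along the segment.

Choose a point of the segment at which $\pi\cdot v\ne0$. Under (6), its residual evolves as $e^{t(A-I)}v$. By the Perron–Frobenius theorem, this vector is eventually one-signed.

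By the opening remark, finitely many updates take $0$ into the set $\mathcal O$ of $F^\infty$. Membership is certified by finitely many strict inequalities involving finitely many evaluations of $F^\infty$. For all large $k$, these inequalities also hold for $F^{(k)}$, uniformly over a fixed neighborhood of the chosen steps. Undoing the rescaling shows that $\eta(y_k)$ is bounded away from zero along the subsequence, a contradiction. □

## Appendix C
## Proof of Theorem 2

Transmission along a whole path is given by

$$g(u)=\operatorname{artanh}(\tanh^3\!J\,\tanh u).$$

Let $\mu=\sup g$. Choose $\Lambda\ge1$ with $g(\Lambda-\mu)\ge0.999\mu$, and put $h=\Lambda+\mu$. Starting from zero, all messages arriving at $a$ or $b$ have magnitude at most $\mu$.

Let $I_n$ be the event that, after update $n$,

$$(-1)^{n+1}H_a\ge\Lambda\qquad\text{and}\qquad(-1)^nH_b\ge\Lambda.$$

A spanning tree contains one complete path and omits one edge of every other path. In the first update, only the complete path delivers nonzero messages to $a$ and $b$. Thus $I_1$ holds.

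*a)* Generate a uniform spanning tree by choosing the complete path uniformly, together with an independent uniform cut position on each path. The position chosen on the complete path is ignored.

Fix $n\ge2$ and assume $I_1,\ldots,I_{n-1}$. Set aside the at most four paths that were complete during updates $n-3,\ldots,n$. On any other path, number the edges from $a$, and let $c_m\in\{1,2,3\}$ be the cut at update $m$. There are two possibilities.

- If $c_m<c_{m-1}$, the message arriving at $b$ is $g$ applied to the field at $a$ at time $m-1$, excluding this path's own contribution.
- If $c_m\ge c_{m-1}$, the message arriving at $b$ is unchanged.

The message at time $n$ therefore has delay one if $c_n<c_{n-1}$, delay two if $c_n\ge c_{n-1}<c_{n-2}$, and delay three if $c_n\ge c_{n-1}\ge c_{n-2}<c_{n-3}$. The probabilities of these patterns are

$$27/81,\qquad24/81,\qquad15/81.$$

A message of delay one or three contributes at least $0.999\mu$ to $(-1)^nH_b$.

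Give each path a score determined by its cut positions. The score is $+1$ for delay one or three, $0$ if $n\le3$ and the message is still zero, and $-1$ otherwise. Its mean is $1/3$ for $n=2$, is $(27-24)/81$ for $n=3$, and is $(42-39)/81$ for $n\ge4$. In every case the mean is at least $1/27$.

The scores are independent across paths. By Hoeffding's inequality, their sum is at least $k/50$ except with probability $e^{-c'k}$, for an absolute constant $c'>0$. Allowing for the paths set aside, such a sum gives

$$(-1)^nH_b\ge\mu\,(k/50-k/1000-8)-h\ge\Lambda$$

for large $k$. The argument at $a$ is symmetric, so $I_n$ holds. A union bound over $n\le e^{ck}$, with $c=c'/3$, proves a).

*b)* Keep the same path complete at every update. Take a cyclic de Bruijn sequence of length $81$, in which each word of length four over $\{1,2,3\}$ occurs once. Assign each of its cyclic shifts to $k/81$ paths as their sequence of cut positions.

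The resulting trees are periodic and cover every edge. At each time, the cut patterns occur with exactly the frequencies used in a). The score sum is therefore always at least $k/27$, and $I_n$ holds for all $n$. □

## References

[1] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1120–1146, 2003.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[3] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[4] Y. Weiss, "Correctness of local probability propagation in graphical models with loops," *Neural Comput.*, vol. 12, 2000.

[5] S. Tatikonda and M. I. Jordan, "Loopy belief propagation and Gibbs measures," in *Proc. UAI*, 2002.

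[6] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *J. Mach. Learn. Res.*, vol. 6, 2005.

[7] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[8] G. Elidan, I. McGraw, and D. Koller, "Residual belief propagation: Informed scheduling for asynchronous message passing," in *Proc. UAI*, 2006.

[9] A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Ann. Appl. Probab.*, vol. 20, 2010.

[10] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," in *Proc. NeurIPS*, 2019.

[11] A. L. Yuille, "CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation," *Neural Comput.*, vol. 14, 2002.

[12] T. Meltzer, A. Globerson, and Y. Weiss, "Convergent message passing algorithms: A unifying view," in *Proc. UAI*, 2009.

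[13] A. Weller and T. Jebara, "Approximating the Bethe partition function," in *Proc. UAI*, 2014.

[14] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, 1985.

[15] M. Benaïm, "Convergence with probability one of stochastic approximation algorithms whose average is cooperative," *Nonlinearity*, vol. 13, 2000.

[16] T. Melliti, D. Regnault, A. Richard, and S. Sené, "On the convergence of Boolean automata networks without negative cycles," in *Proc. AUTOMATA*, 2013.

[17] J. Aracena, M. Gadouleau, A. Richard, and L. Salinas, "Fixing monotone Boolean networks asynchronously," *Inform. Comput.*, vol. 274, 2020.

[18] N. Fatès, É. Thierry, M. Morvan, and N. Schabanel, "Fully asynchronous behavior of double-quiescent elementary cellular automata," *Theoret. Comput. Sci.*, vol. 362, 2006.

[19] R. O'Donnell and R. A. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, 2007.

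[20] T. Heskes, "Stable fixed points of loopy belief propagation are local minima of the Bethe free energy," in *NIPS 15*, 2003.

[21] Y. Watanabe and K. Fukumizu, "Graph zeta function in the Bethe free energy and loopy belief propagation," in *NIPS 22*, 2009.

[22] A. Terras, *Zeta Functions of Graphs*. Cambridge Univ. Press, 2011.

[23] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Commun. Math. Phys.*, vol. 22, 1971.

[24] D. M. Topkis, *Supermodularity and Complementarity*. Princeton Univ. Press, 1998.
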